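# Tree-based credal classifiers from mostly untrusted data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal classifiers protect their conclusions against a shortage of data, but they usually take the recorded values on trust. This paper considers learning sets in which only a fraction $\gamma$ of the records, say one in a hundred, is a random sample from a tree-augmented naive Bayes model (TAN). An adversary adds the rest. The tree is unknown and arbitrary, and the entries of the probability tables are assumed to be at least $\alpha>0$. For fixed $\alpha,\gamma,\delta$, we give a randomized polynomial-time procedure that turns polynomially many records into a list of TANs. With probability $1-\delta$, one of them is within total variation distance $\delta$ of the true model. The list generates a credal set. With $n$ attributes, $O(\log n)$ trusted records then suffice to classify within any fixed margin of the Bayes error. As a consequence, mixtures of a fixed number of such trees can be learned to any fixed accuracy in polynomial time, without separation or rank conditions. The exponents are large, and we prove that the exponent of the list size must grow as $\delta$ decreases.

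**Keywords:** Credal classification, tree-augmented naive Bayes classifier, robust inference of trees, untrusted data, list-decodable learning, mixtures of trees.

## 1. Introduction

A classifier predicts the class $C$ of an object from its attributes $A_1,\ldots,A_n$. The *tree-augmented naive* model (TAN [17]) describes the dependencies between the attributes by a tree. Zaffalon and Fagiuoli [22] extended it to sets of distributions, or *credal sets*, by means of the imprecise Dirichlet model [21]. Their aim was a classifier that stays reliable when little is known about the process behind the data. They inferred the tree itself by Chow and Liu's procedure [10], and named its robust inference as a main direction of research.

Later work made the tree [23] and the tables [11] robust to the choice of a joint Dirichlet prior. This is protection against a few unseen records. In data mining, the larger danger often comes from the records that are seen. Verified records are scarce, while unverified ones are plentiful and may mostly come from other populations or from a hostile source. Can the tree and its tables still be inferred efficiently?

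Once the genuine records are a minority, no single model can be the answer, because the data may contain equally good samples of several different TANs. The answer has to be a set. This paper shows that a polynomial-size set of TANs is enough, and that it can be computed in polynomial time (Theorem 1, Section 3.2). The result holds for every fixed fraction of genuine records and every fixed accuracy, provided that the table entries of the true TAN are bounded away from zero. Nothing is assumed about the degrees of the tree, and its arcs may be arbitrarily weak.

Two consequences follow under the same conditions. First, $O(\log n)$ trusted records reduce the set to an accurate model, and hence to a nearly optimal classifier (Section 3.3). Without the untrusted data, even a model of $n$ independent coins requires order $n$ records [6]. Second, mixtures of a fixed number of unknown trees [18] can be learned in polynomial time (Section 4.1).

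The closest earlier results are of three kinds.

- Cheng et al. [9] learn Bayesian networks with probabilities bounded away from zero when the graph is known and a small fraction of the data is corrupted. Unknown graphs have been treated for Ising models under Dobrushin's condition [15], and for the low-order marginals of tree Ising models [3]. These guarantees too are informative only for small contamination.
- Learning with lists originates in [2]. Charikar et al. [7] developed it for a majority of outliers and introduced the use of a few trusted records. Their error bounds grow as the genuine fraction decreases. Chen et al. [8] obtain arbitrary accuracy with longer lists for the mean of a Gaussian with identity covariance.
- Anandkumar et al. [1] learn mixtures of trees under rank and separator conditions, with a variable that is isolated in every component.

To our knowledge, no polynomial-time method was known for an unknown tree with a majority of adversarial records. Our main tool is a random cutting of an approximate tree (Section 3.1). After the cutting, the errors of the approximation are governed by a family of functions that $O(\log n)$ bits suffice to describe.

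## 2. Methods

### 2.1. TANs and credal classification

A record is $x=(c,x_1,\ldots,x_n)$, with $n\ge2$. A TAN is a mass function
$$P(x)=P(c)\prod_{i=1}^n P(x_i\mid c,x_{p(i)}),$$
where $p(i)$ is the parent of $i$ in a rooted tree, omitted at the root. With a single class, this is an ordinary tree distribution.

The TAN is *$\alpha$-positive* if all the factors above are at least $\alpha$. Each variable then has at most $1/\alpha$ values, and every assignment to the class and $j$ attributes has probability at least $\alpha^{j+1}$.

The *Chow–Liu TAN* of a measure $\mu$ maximizes $\sum_x\mu(x)\log Q(x)$ over all TANs $Q$. It is computed in polynomial time from the marginals of the triples $(C,A_i,A_j)$ [10, 17].

Let $\boldsymbol e$ be the observed values of a fixed subset of the attributes. Given a credal set $\mathcal P$, class $c'$ *dominates* $c''$ if $Q(c',\boldsymbol e)>Q(c'',\boldsymbol e)$ for all $Q\in\mathcal P$. The credal classifier returns the undominated classes [22].

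### 2.2. Untrusted data

A learning set of $N$ records is *$\gamma$-genuine for $P$* if it arises as follows. First, $\gamma N$ complete records are drawn independently from $P$ (we take $\gamma N$ to be an integer). An adversary inspects them, adds $(1-\gamma)N$ arbitrary records, and shuffles the result. The genuine records are neither altered nor deleted.

### 2.3. Notation

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}(P,Q)=E_P\log(P/Q)$. For a measure $\nu$, the integral, scalar product and $L^2$ norm are $\nu[\cdot]$, $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$. The letter $K$ denotes constants that depend only on $\alpha$ and may change from line to line.

Put $\beta=\alpha^3/2$. A TAN is *regular* if every assignment to the class and two attributes has probability at least $\beta$. It is then $\beta$-positive for every choice of root.

A *reference* is a regular TAN whose table entries are multiples of $1/\lceil Kn\rceil$. With $K$ large, any TAN with triple marginals at least $3\alpha^3/4$ can be rounded to a reference while changing its logarithm by at most $1/10$.

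A *local indicator* is the indicator of an assignment to at most five attributes and possibly the class. The constant 1 is included. A function has *weight* at most $W$ if it is a linear combination of local indicators whose absolute coefficients sum to at most $W$.

## 3. Credal TANs from untrusted data

### 3.1. Cutting the tree

Fix a reference $Q$. Parents and descendants refer to its tree. Define
$$\lambda_i(x)=\frac{Q(x_i\mid c,x_{p(i)})}{Q(x_i\mid c)},\qquad \rho_i=\min_x\lambda_i(x),\qquad \pi_i(x)=\frac{\rho_i}{\lambda_i(x)}.$$
Then $\rho_i\in[\beta,1]$ and $\pi_i\in[\beta^2,1]$. Given any record $x$, we draw auxiliary variables as follows.

- Each node $i$ is *flagged* independently with probability $\pi_i(x)$. The root is always flagged. Deleting the arcs into the flagged nodes splits the tree into *clusters*, each with a flagged *top*.
- Each cluster gets an independent uniform *colour* in $\{0,1,2\}$, shared by its nodes. A top of nonzero colour is *active*.
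- Each node gets an independent uniform *label* $b_i$ in its set of values $\mathcal A_i$. It then gets an independent *sign* $\sigma_i=\pm1$ with mean $1[x_i=b_i]-Q(A_i=b_i\mid c)$.

All measures on records are extended by this same mechanism, so likelihood ratios are unchanged. The cutting is a version of the percolation representation of Markov trees (see [16]).

Let $\mathcal J$ consist of the class, the flags, the labels, the set of clusters of colour 0, and the attribute values in those clusters. Under $Q$, node $i$ contributes to the joint mass function the factor $\rho_iQ(x_i\mid c)$ if it is flagged, and $Q(x_i\mid c,x_{p(i)})-\rho_iQ(x_i\mid c)$ otherwise. This gives the following property.

**(I)** *Under $Q$ the flags are independent, with probabilities $\rho_i$. Given $\mathcal J$ and the colours, the clusters of nonzero colour are independent, and the signs of their tops are fair.*

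An *atom* of node $i$ is specified by values $c,a,a',b$ and nodes $u,j$ of one of two kinds:

- $u$ is absent or lies outside the subtree of $i$, and $j$ is the root;
- $u$ is a proper descendant of $i$, and $j\neq i$ lies on the path from $i$ to $u$.

Consider the event that $i$ is active, $j$ is flagged, $b_i=b$, $C=c$, and the nodes $p(i),u$ have colour 0 and values $a,a'$. Conditions on absent nodes are void. The atom $z$ is the indicator of this event times $3^{k-2}$, where $k\le2$ counts the clusters containing $p(i)$ or $u$. Thus $z\in[0,1]$ is a function of $\mathcal J$, and each node has at most $Kn^2$ atoms. The flags at $i$ and $j$ separate $i$ from $p(i)$ and $u$, so
$$E[\sigma_iz\mid x]=\frac{2\pi_i\pi_j}{27|\mathcal A_i|}\big(1[x_i=b]-Q(A_i=b\mid c)\big)\,1[C=c,x_{p(i)}=a,x_u=a'].\tag{1}$$

For a vector $\theta$ indexed by the atoms, let $w_i=\sum_z\theta_zz$ and $h_i=\sum_z|\theta_z|$, with sums over the atoms of $i$. Put
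$$|\theta|_*=\Big(\sum_ih_i^2\Big)^{1/2},\qquad F_\theta=\sum_i\sigma_iw_i,\qquad f_\theta(x)=E[F_\theta\mid x].$$
Appendix A shows that, for any regular $P$, $\log(P/Q)$ is a function $f_\theta$ plus a remainder of controlled weight.

### 3.2. Learning

The procedure keeps a measure $\nu$ that gives each record a mass between $0$ and $1/N$. To *filter* with a score $s\ge0$ is to multiply $\nu$ by $1-s/\max s$, the maximum being over the support of $\nu$ (see [14]).

Let $\sigma_i'$ equal $\sigma_i$ if $i$ is a top of colour 1, and 0 otherwise. Define $\sigma_i''$ likewise for colour 2. For a constant $r\geq2$, let $\mathcal W$ be the span of the products of at most $2r$ factors, each an atom or some $\sigma'_j$. Let $\hat\sigma_i$ be the projection of $\sigma_i''$ on $\mathcal W$ in $L^2(\nu)$. The *energy* and the *drift* are
$$\mathcal E=\sum_i\|\hat\sigma_i\|_\nu^2,\qquad D_\theta=\sum_i\hat\sigma_iw_i.$$
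The *energy filter* uses the score $\big|E[\sum_i\sigma_i''\hat\sigma_i\mid x]\big|$.

For a constant $\tau>0$, we divide the ball $|\theta|_*\le1$ into *cells*. Draw $O(\tau^{-4}\log n)$ extended records with density $|\hat\sigma|^2/\mathcal E$ relative to $\nu$. At each of them, $D_\theta/|\hat\sigma|$ is a linear function of $\theta$ with values in $[-1,1]$. A cell prescribes each of these values to within an interval of a grid of mesh $\tau/2$. The cells are convex, and there are polynomially many. If $\mathcal E=0$, the whole ball is one cell.

Figure 1 gives the procedure. Its constants, including the small number $\eta$, are fixed in Appendix B. To *guess* means to try all the possibilities.

> 1. Give every record mass $\nu=1/N$ and multiplier $m=0$. Let $Q$ be the rounded uniform TAN, and let $H^2=(n+1)\log(1/\alpha)+1$.
> 2. While $H\ge2/\eta$, with $r=2$ and $\tau=\eta^2$:
>    - (a) apply the energy filter until $\mathcal E\le(3H/\eta)^2$;
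>    - (b) take as *tests* the local indicators, the function $\eta f_\theta/(9H)$ for one $\theta$ in each nonempty cell, and their negatives;
>    - (c) guess a possibly empty sequence of tests $\phi$, at most $\eta^{-4}$ in the whole run, and for each replace $m$ by $m+\eta^2\phi$ clipped to $[0,1]$;
>    - (d) replace $Q$ by the rounded Chow–Liu TAN of $m\nu$, abandon the run if this is not a reference, and halve $H$.
> 3. Reset $\nu$, filter it as in Appendix B.3, and build new cells.
> 4. Guess a cell and a threshold $\kappa$. In the rescaled cell, minimize $\|f_\theta\|_Q$ subject to $\max_ih_i\le\kappa$. Guess a combination $\hat\ell$ of a constant number of local indicators.
> 5. Clip $f_\theta+\hat\ell$ to a constant range, obtaining $\tilde f$. Output the Chow–Liu TAN of a sample from the distribution proportional to $Q\exp\tilde f$.

*Figure 1.* The learning procedure. The list $\mathcal L$ collects the outputs of all the runs.

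THEOREM 1. *For all $\alpha,\gamma,\delta\in(0,1)$ there is a constant $d$ with the following property. Let $P$ be an $\alpha$-positive TAN with $n$ attributes, and let the learning set be $\gamma$-genuine for $P$, with $N\ge n^d$. Given $\alpha,\gamma,\delta$ and the data, the procedure in Figure 1 takes time $N^{O(1)}$ and returns a list $\mathcal L$ of at most $n^d$ TANs. With probability at least $1-\delta$, some $Q^*\in\mathcal L$ satisfies $\mathrm{TV}(P,Q^*)\le\delta$.*

Appendices A and B contain the proof.

### 3.3. Classification

Suppose that we also have $M$ trusted records, drawn from $P$ independently of everything else. We prune the list by the usual Scheffé tests [13]. Let
$$\Delta=\sqrt{\frac{\log(2|\mathcal L|^2/\delta)}{2M}}=O\Big(\sqrt{\tfrac{\log n}{M}}\Big).$$
Consider the events $\{x:Q(x)>Q'(x)\}$, for $Q,Q'\in\mathcal L$. By simulation, estimate their probabilities under every member of $\mathcal L$ to within $\delta$, with total failure probability $\delta$. Keep the members whose estimates are all within $2\delta+\Delta$ of the trusted frequencies, and let $\mathcal P$ be their convex hull. For $M=0$, keep the whole list.

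THEOREM 2. *Under the assumptions of Theorem 1, the following hold with probability at least $1-3\delta$, for every fixed subset of observed attributes.*

*(i) For any $M\ge0$, the output of the credal classifier misses the actual class with probability at most the Bayes error plus $2\delta$.*

*(ii) For $M\ge1$, every $Q\in\mathcal P$ has $\mathrm{TV}(P,Q)\le5\delta+2\Delta$. Its most probable class errs with probability at most the Bayes error plus $10\delta+4\Delta$.*

*Proof.* By Hoeffding's inequality, all the trusted frequencies are within $\Delta$ of their means, except with probability $\delta$. Hence $Q^*$ is kept. Any kept $Q$ is within $3\delta+2\Delta$ of $P$ on the event $\{Q>Q^*\}$, so $\mathrm{TV}(Q,Q^*)\le4\delta+2\Delta$. The distance bound follows, and extends to the hull by convexity.

The error of any classifier changes by at most $\mathrm{TV}(P,Q)$ between $P$ and $Q$. The classifier optimal for $Q$ therefore has excess error at most $2\,\mathrm{TV}(P,Q)$. This completes (ii). It also gives (i), because a class optimal for $Q^*$ is undominated. ∎

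Without trusted records the output may be largely indeterminate. This is unavoidable in general, since the adversary can add a sample with the classes permuted.

### 3.4. Learning complexity

We count arithmetic operations and solve convex programs to inverse-polynomial accuracy, for which the estimates below leave room.

Given $x$, a product of a constant number of atoms and signs involves a constant number of nodes. The subtree spanning them consists of a constant number of paths, which are cut independently. The expectation of the product is thus computable in polynomial time, also when some flags are fixed. This yields the projections and the scores. It also lets us draw the records that define the cells, one variable at a time, flags first.

Each filtering step removes a record, and Step 2 has $O(\log n)$ rounds. The whole run makes a constant number of guesses, each among polynomially many possibilities, counting the round in which a test is used. Hence the number of runs is polynomial in $n$.

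## 4. Further analysis

### 4.1. Mixtures of trees

When the class is never recorded, the attributes follow a mixture of trees. We allow a different tree in each component.

COROLLARY 1. *Fix $k,\alpha,\delta$. Given polynomially many independent records from a mixture of $k$ unknown $\alpha$-positive tree distributions, one can compute in polynomial time a mixture of $k$ tree distributions within total variation distance $\delta$ of it, with probability at least $1-\delta$.*

*Proof.* Let $\varepsilon$ be a small multiple of $\delta/k$. For each component of proportion at least $\varepsilon$, the data are $(\varepsilon/2)$-genuine with high probability. By Theorem 1 with accuracy $\varepsilon$, the list approximates all these components, except with probability $O(k\varepsilon)$. Enumerate the $k$-tuples from the list, with proportions on a grid of mesh $\varepsilon$. One of these mixtures is within $O(k\varepsilon)$ of the truth. Select among them as in Section 3.3, using fresh records. ∎

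### 4.2. Size of the list

The exponent in Theorem 1 cannot be independent of $\delta$, even with unlimited computation.

PROPOSITION 1. *Let $\alpha=1/4$ and $\gamma=1/2$. For every small $\delta$ there is an even $k=\Theta(\delta^{-2})$ such that, for $n\ge k$ and $N\ge100$, any method with the accuracy guarantee of Theorem 1 needs lists of size at least $\frac12(n/4k)^{k/2}$.*

*Proof.* Take one class and binary attributes, and let $U$ be uniform. For a set $X$ of $k$ attributes, let $P_X$ be the product distribution with mean $\frac12+\frac1{4k}$ on $X$ and $\frac12$ elsewhere. Then $0.6P_X\le0.6\sqrt e\,U\le U$. A sample from $U$ therefore contains $N/2$ independent draws from $P_X$, except with probability $e^{-N/50}$. On such a sample the method must approximate $P_X$ with probability at least $1/2$, for every $X$.

If $|X\cap X'|\le k/2$, counting the ones in $X\setminus X'$ shows that $\mathrm{TV}(P_X,P_{X'})=\Omega(k^{-1/2})$. Choose $k$ so that this exceeds $2\delta$. The sets served by one member of the list then all meet a fixed $k$-set in at least $k/2$ elements. Such sets form a fraction at most $2^k(k/n)^{k/2}$ of all the sets. ∎

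## 5. Conclusions

A TAN with probabilities bounded away from zero can be recovered, up to a polynomial list and any fixed accuracy, from data in which any fixed fraction of the records is genuine. Trusted records are then needed only to choose within a credal set, and logarithmically many suffice.

The result concerns what is possible in polynomial time. Our exponents are far above the bound of Proposition 1, and we do not propose the procedure for use as it stands. Reducing them, removing positivity, and allowing non-ignorable selection among the genuine records are left open.

## Appendix

### A. Comparing two TANs

In this appendix $P$ and $Q$ are regular TANs with edge sets $T$ and $T'$. We let $f=\log(P/Q)$ and assume $\mathrm{KL}(P,Q)\le H^2$.

We repeatedly use the following fact. If the largest absolute log-ratio of two mass functions is $s$, then both divergences between them are at most $s^2/2$, by Hoeffding's lemma. If their probabilities are bounded below in terms of $\alpha$, both divergences are at least $s^2/K$, by Pinsker's inequality. Standard concentration inequalities can be found in [4].

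PROPOSITION 2. *We have $\mathrm{KL}(Q,P)\le KH^2$ and $\|f\|_P\le K(H+H^2)$. For real $t$, both $E_P\exp(tf)$ and $E_Q\exp(tf)$ are at most $\exp(K(t^2+|t|)H^2)$. If $Q^+$ is regular, then $\mathrm{KL}(Q^+,Q)\le K(H^2+\mathrm{KL}(P,Q^+))$.*

*Proof.* We use an ordering due to Daskalakis and Pan [12], whose construction we recall. Pick the nodes one at a time. In each tree, the unpicked nodes form components, and the *boundary* of a component is its set of picked neighbours. We maintain that, over both trees, at most one boundary has size three and all the others have size at most two.

If a boundary has size three, pick the median of its three nodes, which lies in the component. Otherwise take a component of $T$ and pick a node in it, on the path between its boundary nodes if there are two. In the tree used for the choice, all the new boundaries have size at most two. In the other tree, at most one boundary of size three appears.

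Thus, under both $P$ and $Q$, each node depends on its predecessors only through the class and a common set of at most five attributes. Write $f$ as the sum of the conditional log-ratios in this order, class first. Let $\chi^2$ be the sum of their squared maximum absolute values. All the assignments involved have probability at least $\beta^7$, so $\chi^2\le KH^2$.

Under either distribution, the conditional means of the terms sum to at most $\chi^2/2$ in absolute value. The rest is a martingale with variance at most $\chi^2$ and moment generating function at most $\exp(t^2\chi^2/2)$. This proves all the claims but the last. That one follows from the entropy inequality:
$$\mathrm{KL}(Q^+,Q)=\mathrm{KL}(Q^+,P)+E_{Q^+}f\le2\,\mathrm{KL}(Q^+,P)+\log E_P\exp f.\qquad∎$$

PROPOSITION 3. *We can write $f=f_\theta+\ell$, where $|\theta|_*\le KH$ and $\ell$ has weight at most $K(1+H^2)$.*

*Proof.* For a pair $e=\{u,v\}$ and a node $i$, put
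$$\psi_e=\log\frac{P(x_u,x_v\mid c)}{P(x_u\mid c)P(x_v\mid c)},\qquad \ell_i=\log\frac{P(x_i\mid c,x_{p(i)})}{Q(x_i\mid c,x_{p(i)})},$$
and let $s_e=\max|\psi_e|$, $I_e=E_P\psi_e$ and $d_i=\max|\ell_i|$. Then
$$f=\log\frac{P(c)}{Q(c)}+\sum_i\ell_i-\sum_{e\in T'\setminus T}\psi_e+\sum_{e\in T\setminus T'}\psi_e.\tag{2}$$

*Sizes of the terms.* By Brualdi's exchange theorem [5], there is a bijection $e'\mapsto e$ from $T'\setminus T$ to $T\setminus T'$ such that $e$ lies on the path of $T$ joining the ends of $e'$. This path contains a further edge. In either direction, the transition matrix of that edge is a mixture in which a constant channel has proportion at least $\beta$. Convexity and data processing give $I_{e'}\le(1-\beta)I_e$. Taking $P$-expectations in (2), we obtain
$$\sum_id_i^2+\sum_{e\in T\triangle T'}s_e^2\le KH^2.\tag{3}$$

For $e=\{p(j),j\}\in T'\setminus T$, put $\omega_j=4(s_e+d_j)$, and put $\omega_j=0$ at the root. Changing $x_{p(j)}$ changes $\log Q(x_j\mid c,x_{p(j)})$ by at most $\omega_j/2$, so $|\log\lambda_j|\le\omega_j/2$. Therefore
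$$1-\pi_j\le\omega_j,\qquad1-\rho_j\le\omega_j,\qquad\sum_j\omega_j^2\le KH^2.\tag{4}$$

*Centred functions.* Call $g(c,x_{p(i)},x_i)$ *centred at $i$* if $E_Q[g\mid c,x_{p(i)}]=0$. For fixed $c$ and $x_{p(i)}$, the function $g/\pi_i$ then has mean zero under $Q(x_i\mid c)$. Hence, for any $u,j$ allowed in an atom, $\pi_j1[x_u=a']g$ is a combination of the functions (1) of node $i$. The absolute coefficients sum to at most $K\max|g|$.

*Edges of $T'$.* The $Q$-mean of $\ell_i$ given $(c,x_{p(i)})$ is at most $d_i^2/2$ in absolute value. For $e=\{p(i),i\}$, that of $\psi_e$ is at most $K(s_e^2+s_ed_i)$. We put these conditional means and the class term of (2) into $\ell$. What remains of each term is centred at $i$ and goes into $f_\theta$, with $u$ absent. By (3), both contributions are within the stated bounds.

*Edges of $T\setminus T'$.* Call the components of the forest $T\cap T'$ *pieces*. Root $T$ anywhere, and write $e=\{u,v\}\in T\setminus T'$ with $v$ the child. Different edges $e$ have their nodes $v$ in different pieces, and $u$ is outside the piece of $v$. Let $v=i_0,i_1,\ldots,i_k$ be the upward path of $T'$ from $v$ to the highest node of its piece. These paths are disjoint for different $e$, and $\omega_{i_k}$ is defined.

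Fix $c$ and $x_u=a'$, and regard $\psi_e$ as a function $g_0$ of $x_v$. Define $g_{l+1}=E_Q[g_l\mid c,x_{p(i_l)}]$, so that
$$g_0=\sum_{l=0}^k(g_l-g_{l+1})+g_{k+1}.$$
The oscillation of $g_l$ is at most $2s_e(1-\beta)^l$. This also bounds $|g_l-g_{l+1}|$, and that difference is centred at $i_l$.

The oscillation of $g_{k+1}$ is at most $2s_e\omega_{i_k}$. Under $P(\cdot\mid c)$, the mean of $g_0$ is at most $s_e^2/2$ in absolute value, and that of $g_l-g_{l+1}$ is at most $2s_e(1-\beta)^ld_{i_l}$. Consequently
$$|g_{k+1}|\le Ks_e\Big(s_e+\omega_{i_k}+\sum_l(1-\beta)^ld_{i_l}\Big).$$
By Cauchy–Schwarz, (3) and (4), these terms have total weight at most $KH^2$. They go into $\ell$.

It remains to place $1[C=c,x_u=a'](g_l-g_{l+1})$. If $u$ is not a descendant of $i_l$, it goes directly into $f_\theta$. Otherwise, let $j$ be the first node outside the piece on the path from $i_l$ to $u$. This node does not depend on $l$, and it is different for different $e$. We put $\pi_j$ times the term into $f_\theta$, and $1-\pi_j$ times the term into $\ell$. The latter part involves at most five attributes and has weight at most $Ks_e(1-\beta)^l\omega_j$. These weights sum to at most $KH^2$.

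In both cases $h_{i_l}$ increases by at most $Ks_e(1-\beta)^l$. The paths are disjoint, so $|\theta|_*\le KH$. ∎

PROPOSITION 4. *Let $|\theta|_*\le R$, $\max_ih_i\le\kappa$ and $|t|\kappa\le1/2$. Put $Y_t=\prod_i(1+t\sigma_iw_i)$. Then*
$$\log E_PY_t\ge t\langle f,f_\theta\rangle_Q-KH^2-Kt^2\kappa(HR+\kappa H^2).$$
*Moreover, $|\langle\ell,f_\theta\rangle_Q|\le5\kappa W$ for every $\ell$ of weight at most $W$.*

*Proof.* By (I), $Y_t$ is a probability density relative to $Q$. Jensen's inequality gives
$$\log E_PY_t=\log E_Q[Y_t\exp f]\ge E_Q[Y_tf].$$

Let $g$ be a term of (2). Given $\mathcal J$, the factors of $Y_t$ from clusters that contain no argument of $g$ average to one. So $E_Q[Y_tg\mid\mathcal J]$ has degree at most two in $t$. Its quadratic coefficient vanishes unless $g$ involves two clusters with distinct active tops $i,i'$. In that case it is at most $h_ih_{i'}\max|g|$ in absolute value.

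For an edge $\{p(i),i\}$ of $T'$, one of the two tops must be $i$. By (3), these edges contribute at most $K\kappa HR$.

For $e=\{u,v\}\in T\setminus T'$, use the notation of the previous proof. The top of the cluster of $v$ is $i_l$ with probability at most $(1-\beta)^l$. It lies outside the piece with probability at most $\omega_{i_k}$. These edges contribute at most
$$\sum_e\kappa s_e\Big(\sum_l(1-\beta)^lh_{i_l}+\kappa\omega_{i_k}\Big)\le K\kappa(HR+\kappa H^2).$$

The constant coefficient of $E_Q[Y_tf]$ is $-\mathrm{KL}(Q,P)\ge-KH^2$, and the linear one is $\langle f,f_\theta\rangle_Q$. This proves the first claim. The second follows from (I), because a local indicator involves at most five clusters. ∎

### B. Correctness proof

Let $S$ be the empirical distribution of the genuine records, and let $m^*$ be their indicator. Then $m^*\nu\le\gamma S$ at all times. We assume that, for all references $Q$, the means under $S$ and $P$ differ by at most $\eta$ for these functions:

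- the local indicators;
- $\log(P/Q)$ and its square;
- the ratios (5);
- the functions $|\xi\cdot\Phi|$ and $E[\min(B,Y_t)\mid x]$ of Section B.3.

All of them are bounded by a polynomial in $n$, and there are $\exp(n^{O(1)})$ references. For each reference, the superlevel sets of (5) are positivity sets of functions in a linear space of polynomial dimension, so they have polynomial VC dimension. The other families have uniform nets of size $\exp(n^{O(1)})$. By uniform convergence [13], the assumption holds with probability at least $1-\delta/3$ when $N\ge n^d$ and $d$ is large.

#### B.1. Filter and cells

A filtering step is *$\eta$-safe* if at most a fraction $\eta$ of the mass it removes is genuine. Any sequence of such steps removes genuine mass at most $\eta$.

PROPOSITION 5. *Let $\mathrm{KL}(P,Q)\le H^2$ with $H\ge1$, and let $\eta'>0$. If $\mathcal E>(3H/\eta')^2$, the energy filter is $\eta'$-safe.*

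*Proof.* For $y\in\mathcal W^n$, let $X=\sum_i\sigma_i''y_i/|y|$, with $0/0=0$. Condition on $\mathcal J$, the colours and $\sigma'$. Under $Q$, property (I) makes $X$ a sum of independent fair signs whose coefficient vector has norm at most one. Hence $E_Q\exp(X^2/4)\le\sqrt2$. The entropy inequality gives $E_PX^2\le4H^2+2$. By Cauchy–Schwarz, the ratio
$$\frac{E[\sum_i\sigma_i''y_i\mid x]^2}{E[\,|y|^2\mid x]}\tag{5}$$
is at most $E[X^2\mid x]$. Its $S$-mean is therefore at most $7H^2$.

Take $y=\hat\sigma$, and let $s$ be the score. Cauchy–Schwarz gives $\nu[m^*s]\le\sqrt{7H^2\mathcal E}\le\eta'\mathcal E$. On the other hand, $\nu[s]\ge\nu[\sum_i\sigma_i''\hat\sigma_i]=\mathcal E$. ∎

Put $Z_i=\sigma_iw_i$, $Z_i'=\sigma_i'w_i$, $F'_\theta=\sum_iZ'_i$ and $V=\sum_iw_i^2$. Let $e_j$ be the $j$-th elementary symmetric polynomial.

PROPOSITION 6. *For $j\ge1$, $a\geq0$ and $j+a\le r$,*
$$\nu[e_j(Z)V^a]=\frac{2^j}{j}\,\nu[D_\theta\,e_{j-1}(Z')V^a].\tag{6}$$
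*Furthermore, $\|f_\theta\|_\nu\le|\theta|_*+2\|D_\theta\|_\nu$ and $\|D_\theta\|_\nu\le|\theta|_*\sqrt{\mathcal E}$. Except with any prescribed inverse-polynomial probability, all $\theta,\theta'$ in a common cell satisfy $\|D_{\theta-\theta'}\|_\nu\le\tau\sqrt{\mathcal E}$.*

*Proof.* Given all the other variables, the colours of the active nodes are independent and uniform on $\{1,2\}$. They do not affect $Z$ or $V$. Averaging over them turns $(\sum_i\sigma_i''w_i)e_{j-1}(Z')$ into $j2^{-j}e_j(Z)$. Since $w_ie_{j-1}(Z')V^a\in\mathcal W$, we may replace $\sigma_i''$ by $\hat\sigma_i$ under the integral. This proves (6).

The case $j=2$, $a=0$ gives $\nu[F_\theta^2]=\nu[V]+4\nu[D_\theta F'_\theta]$. The same averaging gives $4\nu[F_\theta'^2]=\nu[F_\theta^2+V]$. As $V\le|\theta|_*^2$,
$$\|F_\theta\|_\nu^2-|\theta|_*^2\le2\|D_\theta\|_\nu\big(\|F_\theta\|_\nu+|\theta|_*\big).$$
The first norm bound follows, since $\|f_\theta\|_\nu\le\|F_\theta\|_\nu$. The second follows from $|D_\theta|\le|\hat\sigma|\,|\theta|_*$.

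For the cells, put $g_\theta=D_\theta/|\hat\sigma|$. Its mean square under the sampling distribution is $\|D_\theta\|_\nu^2/\mathcal E$. Let $y_1,\ldots,y_k$ be the sampled points, let $v_l$ be the unit vector $\hat\sigma/|\hat\sigma|$ at $y_l$, and let $\epsilon_l$ be independent fair signs. The maximal inequality for sub-Gaussian variables, applied to the $Kn^2$ atoms of each node, gives
$$E\sup_{|\theta|_*\le1}\frac1k\sum_l\epsilon_lg_\theta(y_l)\le\frac1k\Big(\sum_iE\max_z\Big(\sum_l\epsilon_lv_{li}z(y_l)\Big)^2\Big)^{1/2}\le\sqrt{\frac{K\log n}k}.$$
The last step uses $\sum_{i,l}v_{li}^2=k$.

By symmetrization, contraction and bounded differences, $k=O(\tau^{-4}\log n)$ points estimate the mean of $g_\theta^2$ to within $\tau^2/8$, uniformly on the unit ball. A difference of two points of a cell has norm at most 2 and empirical mean square at most $\tau^2/4$. Its true mean square is thus at most $\tau^2$. ∎

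We assume from now on that this conclusion holds whenever cells are built in the run considered below. The total failure probability can be made at most $\delta/3$.

#### B.2. Reaching a bounded divergence

PROPOSITION 7. *If $\eta$ is small enough in terms of $\alpha$ and $\gamma$, some run leaves Step 2 with $\mathrm{KL}(P,Q)\le H_0^2$, where $H_0=2/\eta$.*

*Proof.* Consider the run that, in Step 2(c), uses a test with $\langle m^*-m,\phi\rangle_\nu\ge\eta^2$ as long as one exists. By Proposition 6, all the tests have $\|\phi\|_\nu\le1$. Each update therefore lowers $\|m^*-m\|_\nu^2$ by at least $\eta^4$, as in the regularity argument of [20]. This quantity starts at no more than one, and neither clipping nor filtering increases it. Hence there are at most $\eta^{-4}$ updates over all the rounds together.

We show by induction that $\mathrm{KL}(P,Q)\le H^2$ at the start of each round. This holds initially. By Proposition 5 and the induction hypothesis, the genuine mass removed up to any point of the current round is at most $\eta$.

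After Step 2(c), compare any $\theta$ in the unit ball with the representative of its cell. Proposition 6 and $H\ge2/\eta$ give
$$|\langle m^*-m,f_\theta\rangle_\nu|\le9\eta H+(2+6\eta H)\le16\eta H.\tag{7}$$
On local indicators, $m\nu$ is within $\eta^2$ of $m^*\nu$, and hence within $3\eta$ of $\gamma P$. For small $\eta$, its normalized triple marginals are at least $3\alpha^3/4$.

We also need this bound for its Chow–Liu TAN $Q^\circ$, on pairs that need not be adjacent in the tree $T^\circ$ of $Q^\circ$. The normalized triple marginals of $m\nu$ differ from those of $P$ by at most $K\eta/\gamma$, and so do the conditional mutual informations. By symmetric exchange, each edge of $T\triangle T^\circ$ belongs to a pair $e\in T\setminus T^\circ$, $e'\in T^\circ\setminus T$ that can be swapped in both trees. Optimality of $T^\circ$ gives $I_{e'}\ge I_e-K\eta/\gamma$, while $I_{e'}\le(1-\beta)I_e$ as in Proposition 3. Thus all these edges have conditional mutual information at most $K\eta/\gamma$ under both measures.

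Two nodes in different components of $T\cap T^\circ$ are separated by such an edge in each tree. Given the class, they are therefore within $K\sqrt{\eta/\gamma}$ of independence under both $P$ and $Q^\circ$. Two nodes in the same component are joined by the same path in both trees. Along it the transition matrices differ by at most $K\eta/\gamma$, and errors contract by the factor $1-\beta$ at each step. So all the triple marginals of $Q^\circ$ are within $K\sqrt{\eta/\gamma}$ of those of $P$. For small $\eta$, Step 2(d) therefore produces a reference $Q^+$.

Let $g=\log(P/Q^+)$ and $H_+^2=E_Pg$. Likelihood maximization and rounding give $\nu[mg]\le1$. Apply Proposition 3 to both terms of $g=\log(P/Q)-\log(Q^+/Q)$, and bound $\mathrm{KL}(Q^+,Q)$ by Proposition 2. Then (7) and the local tests yield
$$|\langle m^*-m,g\rangle_\nu|\le K\eta(H^2+H_+^2).$$
By Cauchy–Schwarz on the removed genuine mass, and by Proposition 2,
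$$\nu[m^*g]\ge\gamma S[g]-\sqrt\eta\,\|g\|_S\ge\gamma H_+^2-1-K\sqrt\eta\,(1+H_+^2).$$
Together these give $\gamma H_+^2\le2+K\sqrt\eta\,(H^2+H_+^2)$. Choose $\eta$ so that $K\sqrt\eta\le\gamma/10$ and $\gamma H_0^2\ge20$. Then $H_+^2\le H^2/4$, which completes the induction. ∎

#### B.3. Reaching any fixed accuracy

Fix the reference given by Proposition 7, and let $f=\log(P/Q)$. Let $R=KH_0$ and $W=K(1+H_0^2)$ be the bounds of Proposition 3. By Proposition 2, $\|\exp f\|_Q\le C_0$ for a constant $C_0$.

Step 3 uses a tolerance $\eta'$, a degree $r$ and a parameter $\tau$, all chosen below. Let $\Phi(x)$ be the vector of the functions $E[G\mid x]$, where $G$ ranges over products of at most $4r$ factors among the atoms, the $\sigma_i'$ and the $\sigma_i''$. Put $\Gamma=E_Q\Phi\Phi^\top+n^{-2r}I$. We apply two filters until neither is applicable:

- the energy filter, if $\mathcal E>(3H_0/\eta')^2$;
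- the filter with score $|\xi\cdot\Phi|$, if some $\xi$ with $\xi^\top\Gamma\xi=1$ has $\nu[\xi\cdot\Phi]>(C_0+1)/\eta'$.

The best $\xi$ is proportional to $\Gamma^{-1}\nu[\Phi]$. Both filters are $\eta'$-safe. For the second, this is because $S[|\xi\cdot\Phi|]\le C_0\|\xi\cdot\Phi\|_Q+1\le C_0+1$.

If $|\theta|_*\le2R$, then $E[F_\theta^{2r}\mid x]=\xi\cdot\Phi$ for some $\xi$ with $|\xi|\le(4R)^{2r}n^r$. By (I) and Khintchine's inequality, this function has bounded norm in $L^2(Q)$. The same holds for $F'_\theta$. After filtering we therefore have
$$\nu[F_\theta^{2r}]+\nu[F_\theta'^{\,2r}]\le C(r,R,C_0,\eta').\tag{8}$$

PROPOSITION 8. *For every $\varepsilon>0$ there are constants $\eta',r,\tau,\kappa_0$, independent of $n$, with the following property. If $|\theta|_*\le2R$, $\max_ih_i\le\kappa_0$ and $\|D_\theta\|_\nu\le\tau R\sqrt{\mathcal E}$, then $|\langle f,f_\theta\rangle_Q|\le\varepsilon$.*

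*Proof.* Write $F=F_\theta$. With $K$ as in Proposition 4, let
$$t=\pm\big(\log(13/\gamma)+KH_0^2+1\big)/\varepsilon.$$
For small $\kappa_0$ we have $0\le Y_t\le\exp(tF)$. Cauchy–Schwarz and (I) then give $E_PY_t^2\le B$, where $B=C_0\exp(16t^2R^2)$. Set $\eta'=1/B$.

Let $\mathsf T$ be a Taylor polynomial of the exponential of even degree. It is at least $\exp y$ for $y\le0$, and it is increasing for $y\ge0$. For a large degree, it follows that
$$2\mathsf T(y)\ge\min\{\exp y,\,B\exp(2t^2R^2)\}\quad\text{for all real }y.$$
Choose a polynomial $q$ with $1\le q(V)\exp(t^2V/2)\le2$ on $[0,4R^2]$. For small $\kappa_0$, expanding the logarithm gives $Y_t\le2\exp(tF-t^2V/2)$. Hence
$$\min(B,Y_t)\le4\,\mathsf T(tF)\,q(V).\tag{9}$$

Let $\mathrm{He}_j(F;V)$ be the Hermite polynomials of variance $V$, and expand
$$\mathsf T(tF)=\sum_jc_j(V)\,\mathrm{He}_j(F;V).$$
The $c_j$ are polynomials. The coefficient $c_0(V)$ is the mean of $\mathsf T(tX)$ for a centred Gaussian $X$ of variance $V$, so $c_0(V)\le\exp(t^2V/2)$. Choose $r\geq 2$ so that only terms $\mathrm{He}_jV^a$ with $j+a\le r$ occur in $\mathsf T(tF)q(V)$.

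The first two power sums of the $Z_i$ are $F$ and $V$, and the higher ones are $O(\kappa_0)$. Newton's identities give
$$j!\,e_j(Z)=\mathrm{He}_j(F;V)+O(\kappa_0)(1+|F|^j),\qquad|e_{j-1}(Z')|=O(1+|F'_\theta|^{j-1}).$$
By (6), (8) and the energy bound,
$$\nu[\mathrm{He}_j(F;V)V^a]=O(\kappa_0+\tau)\qquad(j\ge1,\ j+a\le r).$$
The implied constants depend only on quantities that are already fixed. For small $\kappa_0$ and $\tau$, (9) thus gives $\nu[\min(B,Y_t)]\le9$.

The removed genuine mass is at most $1/B$, so $\gamma S[\min(B,Y_t)]\le10$. Consequently
$$E_PY_t\le E_P\min(B,Y_t)+E_PY_t^2/B\le13/\gamma.$$
For small $\kappa_0$, Proposition 4 now gives $t\langle f,f_\theta\rangle_Q\le\log(13/\gamma)+KH_0^2+1$. The two signs of $t$ prove the claim. ∎

*Proof of Theorem 1.* Let $\varepsilon>0$ be a constant to be fixed at the end, and take the constants of Proposition 8.

*Separating the large coefficients.* Write $f=f_\theta+\ell$ as in Proposition 3. For a large constant $J$, Step 4 tries the thresholds $\kappa=2^{-j}$ with $J<j\le2J$. Summed over these thresholds, $\kappa h_i1[h_i>\kappa]$ is at most $2h_i^2$. So some threshold satisfies
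$$\kappa\sum_{i:h_i>\kappa}h_i\le2R^2/J.$$
Move the terms of the nodes with $h_i>\kappa$ into $\ell$. We obtain $f=f_{\theta^*}+\ell^*$, where $|\theta^*|_*\le R$ and $\max_ih_i(\theta^*)\le\kappa$. The weight of $\ell^*$ is at most $W^*=W+KR^2/(J\kappa)$. Choose $J$ so that $2\kappa\le\kappa_0$ and $10\kappa W^*\le\varepsilon$.

*Recovering $f$.* Scale the cells by $R$, and consider the run that guesses a cell containing $\theta^*$. Step 4 finds $\theta'$ in that cell with $\max_ih_i(\theta')\le\kappa$ and $\|f_{\theta'}\|_Q^2\le\|f_{\theta^*}\|_Q^2+\varepsilon$.

By Proposition 6, the difference $\vartheta=\theta'-\theta^*$ satisfies the assumptions of Proposition 8. Together with the second claim of Proposition 4, this gives $|\langle f_{\theta^*},f_\vartheta\rangle_Q|\le2\varepsilon$. Hence
$$\|f_\vartheta\|_Q^2=\|f_{\theta'}\|_Q^2-\|f_{\theta^*}\|_Q^2-2\langle f_{\theta^*},f_\vartheta\rangle_Q\le5\varepsilon.$$

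The function $\ell^*/W^*$ is a convex combination of signed local indicators and zero. Sample $\lceil W^{*2}/\varepsilon\rceil$ of them independently, and let $\hat\ell$ be $W^*$ times their average. The expectation of $\|\hat\ell-\ell^*\|_Q^2$ is at most $\varepsilon$ (Maurey's argument [19]). Step 4 enumerates all such averages. Some run therefore obtains $\hat f=f_{\theta'}+\hat\ell$ with $\|\hat f-f\|_Q\le4\sqrt\varepsilon$.

*Returning to a TAN.* Let $\tilde f$ be $\hat f$ clipped to $[-L,L]$. Put $z_0=E_Q\exp\tilde f$ and $\tilde P=Q\exp(\tilde f)/z_0$. By Proposition 2, $E_Q\exp(2|f|)$ is bounded by a constant. Both $|z_0-1|$ and $e^LE_Q|\tilde f-f|$ are thus $O(e^{-L}+e^L\sqrt\varepsilon)$. Also,
$$\mathrm{KL}(\tilde P,P)\le\frac{e^L}{z_0}E_Q|\tilde f-f|-\log z_0.$$
Choosing first $L$ and then $\varepsilon$ makes this at most $\delta^2/4$.

We can sample from $\tilde P$ by rejection from $Q$, and its triple marginals are at least $\beta e^{-2L}$. With probability at least $1-\delta/3$, a polynomial sample estimates all these marginals to within a sufficiently small multiple of $\delta^2/n$. The Chow–Liu TAN $Q^*$ of the sample then minimizes $\mathrm{KL}(\tilde P,\cdot)$ over TANs to within $\delta^2/4$. Since $P$ is a TAN, $\mathrm{KL}(\tilde P,Q^*)\le\delta^2/2$. Pinsker's inequality gives
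$$\mathrm{TV}(P,Q^*)\le\mathrm{TV}(P,\tilde P)+\mathrm{TV}(\tilde P,Q^*)\le\delta.$$

The three failure probabilities sum to at most $\delta$. All the constants depend only on $\alpha,\gamma,\delta$, so Section 3.4 gives the bounds on the time and on the size of the list. ∎
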